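# Pruning Is Enough: Exact Simulation of Collaborative Training Protocols on Incompressible Backbones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client too weak to download a large model can be sent a pruned, quantized, sketched or distilled version of it. We identify a setting in which pruning reproduces all such schemes, for every learning task and any number of clients.

The model has $d$ segments with uniformly random weights known to the server. Each segment reads its own part of the input, and inputs are uniform given the segment activations. The segment function has a correlation parameter $\sigma$ that is polynomially small in $d$, in the number of activation values, and in the upload length. If uploads are short enough for the segment function, or are locally private, then adaptive structured pruning reproduces every interactive protocol *exactly*, on the same clients. A client that downloaded $b$ bits now evaluates $T$ segments, where $\mathbb E\,\sigma^{-T/8}\le 2^{b+2}$.

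For one client, we remove the upload conditions by counting bits in both directions. This gives a query-to-communication lifting theorem with zero simulation error for every gadget of sufficiently small inverse-polynomial discrepancy.

**Index Terms:** Collaborative Learning, Structured Pruning, Communication Complexity, Lifting Theorems.

## I. Introduction

Large pretrained models have outgrown the devices that hold much of the data needed to adapt them. Li et al. [1] respond with Co-S²P, which gives every weak client a subset of the model's segments and merges the updates. They state a convergence rate governed by the minimum number $N^*$ of clients covering a segment. In their experiments, pruning outperforms quantized and zeroth-order training.

Such comparisons cover only the methods that have been tried. A better encoding might let a client do useful work with a few bits about every segment, and a large population might amplify even a faint advantage. This raises a basic question: *can many weak clients, running an arbitrary protocol, accomplish anything that they could not accomplish with pruned submodels?*

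Four difficulties stand in the way of an answer.

1. *Arbitrary encodings.* Messages need not resemble models or gradients.
2. *Shared weights.* All conversations concern one model, so they are not independent.
3. *Massive participation.* An approximation error at one client can grow by a factor of $N$ over $N$ clients.
4. *Arbitrary tasks.* A lower bound tailored to one loss says little about another.

We address them together with a simulator, Ex-Prune. It runs the original server unchanged and generates each client's replies, with exactly the right probabilities, from a few segment activations. Our setting is a uniformly random backbone whose segments read separate inputs and are incompressible, with inputs uniform given the activations (Section III). The contributions are as follows.

- **Universality of pruning.** With short or locally private uploads, every multi-client protocol has an exact simulation by adaptive pruning. The number of segments per client has an exponential tail and is controlled by that client's download (Theorem 1).
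- **Lifting without error.** For a single conversation, exact simulation holds for every segment function of sufficiently small inverse-polynomial discrepancy, when both directions are counted (Theorem 2). It transfers even exponentially small advantages and success probabilities to decision trees.
- **The value of a weak client.** Suppose Theorem 1 applies and $\sigma$ is exponentially small in the segment size. For estimating interactions of order $\ell$, a client that downloads a fraction $R\ge\ell/d$ of the model is worth at most $(34R)^\ell$ full clients, up to an absolute constant, under any protocol. Non-private random pruning attains $(R/6)^\ell$ (Corollary 3).

These results concern information. The simulator need not be computationally efficient or private, and it may add round trips.

## II. Related Work

**Lightweight Collaborative Training.** HeteroFL [2], FedRolex [3] and Co-S²P [1] train submodels on weak clients. Zhou et al. [4] analyze coverage and pruning noise, and Shulgin and Richtárik [5] identify an irreducible bias of subnetwork training. These works study particular families of algorithms.

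**Learning under Communication Limits.** Ben-David and Dichterman [6] introduced learning from a few attributes, or a few arbitrary bits, of each example. The lower bounds in [7], [8] restrict uploads or interaction. Tyurin [9] proves a downlink lower bound for methods based on random sparsification. In our setting, a download limit reduces arbitrary protocols to an adaptive version of the attribute model.

**Lifting Theorems.** The closest results convert two-party protocols into decision trees. Göös, Pitassi and Watson [10] did this for randomized protocols and the index gadget. Chattopadhyay et al. [11] treated gadgets of exponentially small discrepancy, and Manor and Meir [12] treated inverse-polynomial discrepancy. Their simulations have additive error, inverse-polynomial in $d$ for the smallest admissible gadgets. They also treat only one conversation. The multiplicative approximation in [13] produces nonnegative juntas rather than decision trees, and the asymmetric simulation in [14] is deterministic. To our knowledge, neither exact simulation with exponential query tails nor its multi-client form was known.

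Our proof of Theorem 2 uses the density-restoring partition of [10] and adapts the "dangerous inputs" of [11], [12]. Our sampling steps use ideas from Bernoulli factories [15], [16].

## III. Problem Formulation

| Notation | Description |
|---|---|
| $d,\ p,\ m$ | number of segments; weight bits and activation bits per segment |
| $\Gamma,\ D$ | $\Gamma=2^m$ and $D=d\Gamma$ |
| $a$ | backbone weights |
| $x_n,\ z_n,\ y_n$ | input, activations and labels of client $n$ |
| $b_n,\ u$ | download budget of client $n$; upload budget |
| $T_n$ | number of segments evaluated by client $n$ |

**Backbone.** A segment function is a map $h:\mathcal A\times\mathcal X\to\Sigma=\{\pm1\}^m$, with $\mathcal A,\mathcal X$ finite and $p=\lceil\log_2|\mathcal A|\rceil$. The $m$ bits may encode one quantized activation or the activations on several examples. For $a\in\mathcal A^d$ and $x\in\mathcal X^d$, write $h(a,x)=(h(a_j,x_j))_{j\le d}$, and write $h_S$ for its restriction to $S\subseteq[d]$. Norms and unspecified averages over finite sets use the uniform measure.

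**Definition 1.** For nonempty $I\subseteq[m]$, let
$$K_I\phi(\xi)=\mathbb E_{\alpha\in\mathcal A}\Big[\phi(\alpha)\prod_{i\in I}h(\alpha,\xi)_i\Big].$$
For $q\ge2$, the function $h$ is *$(\sigma,q)$-incompressible* if $\|K_I\phi\|_q\le\sigma\|\phi\|_2$ for all $I$ and $\phi$. It is *balanced* if $h(\alpha,\cdot)$ is uniform on $\Sigma$ for every $\alpha$.

**Data.** Let $h$ be balanced. Fix an arbitrary *latent dataset* $(z_n,y_n)_{n\le N}$ with $z_n\in\Sigma^d$. The labels may depend on the activations through any network, and the clients may be arbitrarily heterogeneous.

Draw $a$ uniformly and give it to the server. Client $n$ receives $y_n$ and an input $x_n$ drawn uniformly from $\{x:h(a,x)=z_n\}$, independently across clients given $a$. Thus $a$ acts as a pretrained backbone. Our lower bounds also apply when the server has to learn it.

**General protocols.** Public randomness is free. Once it is fixed, the conversation with client $n$ follows a finite binary tree.

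- At a server node, the next bit may depend on $a$, private coins and all conversations so far.
- At a client node, the next bit is drawn with a probability depending on the node and $(x_n,y_n)$.

Every path has at most $b_n$ server nodes and $u$ client nodes, so these are lifetime budgets. The server interleaves conversations in any order and then produces an output. We may assume that every conversation reaches a leaf. Computation is unrestricted.

For a node $v$, let $g_v(x)$ be the product of the client's transition probabilities on the path to $v$, with its labels fixed. The protocol is *$\varepsilon$-locally private* if $g_v(x)\le e^\varepsilon g_v(x')$ for all $v,x,x'$.

**Pruning protocols.** Here the server sees $a$ and the labels. Its only other access to the data is to *read* an activation $z_{n,j}$, by sending segment $j$ to client $n$ for evaluation. Reads may be adaptive. Let $T_n$ be the number of distinct segments read on client $n$.

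## IV. Ex-Prune Framework Design

Let $h$ be balanced and $(\sigma,q)$-incompressible, and put $\Lambda=\sigma^{-1/8}$. We describe the treatment of one client and omit its index.

### A. Two Basic Tools

A *character* $\chi$ of $\Sigma^d$ is a product of some of its $md$ signs. Its *support* is the set of segments involved, and $|\chi|$ is the size of that set. There are at most $D^s$ characters with $|\chi|=s$. For $F\subseteq[d]$,
$$\Gamma^{|F|}\,\mathbf 1[z'_F=z_F]=\sum_{\operatorname{supp}\chi\subseteq F}\chi(z')\chi(z).\tag{1}$$

**Lemma 1.** Let $\chi$ have support $S$, let $G:\mathcal X^S\to\mathbb R$, and put $c(a_S)=\mathbb E_{x_S}[G(x_S)\chi(h(a,x))]$. Then
$$\|c\|_2\le\sigma^{|S|}\|G\|_{q/(q-1)}.$$
Balance is not needed.

*Proof.* For two operators $K,K'$ from Definition 1, Minkowski's inequality and $q\ge2$ give
$$\|(K\otimes K')\phi\|_q\le\sigma\|(\mathrm{Id}\otimes K')\phi\|_{L^q_{\xi'}L^2_\alpha}\le\sigma\|(\mathrm{Id}\otimes K')\phi\|_{L^2_\alpha L^q_{\xi'}}\le\sigma^2\|\phi\|_2.$$
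Iterate over $S$ and take adjoints. ∎

**Lemma 2.** Suppose $\sum_\chi|c_\chi|\le1$. There is a test that accepts with probability $\frac12(1+\sum_\chi c_\chi\chi(z))$. It reads the support of $\chi$ with probability $|c_\chi|$, and otherwise reads nothing.

*Proof.* With probability $|c_\chi|$, select $\chi$ and accept exactly when $c_\chi\chi(z)>0$. With the remaining probability, toss a fair coin. ∎

### B. Correlation-Aware Segment Selection

The simulator maintains a set $H\subseteq[d]$ for which it has read $z_H$. At a client node $v$ with children $v0,v1$, define
$$L_{vi}=\mathbb E_x[g_{vi}(x)\mid h(a,x)=z],\qquad w_i=\mathbb E_x[g_{vi}(x)\mid h_H(a,x)=z_H].$$
The simulator can compute $w_i$, whereas $L_{vi}$ depends on unread activations. Define $L_v$ in the same way, so that $L_v=L_{v0}+L_{v1}$. Balance gives $L_{vi}\le\Gamma^dw_i$.

Call child $i$ *regular* if $w_i>0$ and $\max_xg_{vi}(x)\le\Lambda^qw_i$. For a regular child and a character $\chi\ne1$ with support $S$ disjoint from $H$, put
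$$c_{i,\chi}(a_S)=w_i^{-1}\,\mathbb E_x\big[g_{vi}(x)\chi(h(a,x))\mid h_H(a,x)=z_H\big].$$
By (1),
$$L_{vi}=w_i\Big(1+\sum_\chi c_{i,\chi}(a_S)\,\chi(z)\Big).\tag{2}$$

A triple $(i,\chi,\alpha)$, with $i$ regular and $\alpha\in\mathcal A^S$, is a *trigger* if $|c_{i,\chi}(\alpha)|>\Lambda^{-4|\chi|}$. It *fires* if $\alpha=a_S$. The set of triggers depends only on the state $(v,H,a_H,z_H)$, and not on the other weights.

### C. Exact Reply Generation

Put $e_i=2w_i$ for a regular child and $e_i=\Gamma^dw_i$ otherwise. Let $\pi_i=e_i/(e_0+e_1)$.

**Algorithm 1 (Ex-Prune).** Start at the root with $H=\emptyset$. At server nodes, follow the original server. At each client node:

1. While some trigger fires, take the first one, read its support, add that support to $H$, and recompute the quantities above.
2. Propose child $i$ with probability $\pi_i$.
3. If it is regular, accept it with probability $L_{vi}/e_i$, using (2) and Lemma 2.
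4. If it is not regular, read all of $z$ and accept it with probability $L_{vi}/e_i$. Call this an *overflow*.
5. On acceptance, move to $vi$. Otherwise return to Step 2.

Reads made in Steps 3 and 4 are counted in $T$ but are not added to $H$.

## V. Simulation Analysis

**Assumption 1** (Incompressibility). The function $h$ is balanced and $(\sigma,q)$-incompressible, and $\Lambda=\sigma^{-1/8}\ge\max\{16,D,u\}$.

**Assumption 2** (Limited disclosure). Either (a) $q\ge u+2d$, or (b) the protocol is $\varepsilon$-locally private with $e^\varepsilon\le\Lambda^2$.

**Remark 1.** Here are three balanced examples.

- A *selector* $h(\alpha,\xi)=\xi_\alpha$ chooses one of $2^p$ features. Khintchine's inequality gives $\sigma=\sqrt q\,2^{-p/2}$. Assumptions 1 and 2(a) hold with $\sigma=2^{-p/4}$ once $p\ge32\log_2\max\{16,D,u\}$.
- For even $q$, the same bound holds whenever the values $h(\alpha,\cdot)$ are $q$-wise independent and uniform. For $m\le p$, polynomial evaluation achieves this with inputs of $qp$ bits.
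- The periodic neuron $\cos(\pi(\langle\alpha,\xi\rangle+\xi_0))$, with $\alpha,\xi\in\{0,1\}^p$ and $\xi_0\in\{0,1\}$, is $(2^{-p/2},2)$-incompressible by orthogonality.

Some assumption on $h$ is necessary. If it ignores its weights, a client can report the parity of all activations without downloading anything.

**Theorem 1.** Let Assumptions 1 and 2 hold in the data model of Section III. For every $N$ and every latent dataset, Ex-Prune produces exactly the same joint distribution of backbone, conversations and output as the original protocol. For every client,
$$\mathbb E\,\Lambda^{T_n}\le2^{b_n+2}.$$
The expectation is over the backbone and all coins.

**Remark 2. Impact of the download $b_n$.** A protocol can send $k$ specified segments using $kp$ bits. When $\log(1/\sigma)=\Omega(p)$, the theorem's conversion from bits to segments is therefore optimal up to a constant.

**Remark 3. Impact of rare events.** A client with no download can guess the weights of $k$ segments and report the resulting activations. Its guess is right with probability $|\mathcal A|^{-k}$. An exact simulation must therefore allow an exponential tail.

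*Proof of Theorem 1.* Fix the public randomness and the latent dataset. When Step 1 ends, every regular child satisfies
$$\sum_{\chi}|c_{i,\chi}(a_S)|\,\Lambda^{|\chi|}\le\sum_{s\ge1}D^s\Lambda^{-3s}\le\eta:=2\Lambda^{-2}.\tag{3}$$
In particular, Lemma 2 applies.

*To prove exactness.* Given $a$, the inputs $x_n$ are independent. Given also the inputs, the probability of a history is $\prod_ng_{v_n}(x_n)$ times a factor that does not involve them. Hence, given $a$ and the whole history, a client at node $v$ sends $i$ with probability $L_{vi}/L_v$.

One trial of Algorithm 1 accepts $i$ with probability $L_{vi}/(e_0+e_1)$. Only nodes with $L_v>0$ are reached. The trials therefore stop almost surely and return $i$ with probability $L_{vi}/L_v$, as required.

Now fix one client and write $b=b_n$ and $T=T_n$.

*To bound overflows.* Under Assumption 2(b), every child with $w_i>0$ is regular, so there are none.

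Under 2(a), a child that is not regular has $w_i\le\Lambda^{-q}$, and so $e_i\le\Lambda^{d-q}$. Given $a$, node $v$ is reached with probability at most $L_v$. Once there, child $i$ is proposed $e_i/L_v$ times in expectation. The tree has fewer than $2^{b+u}$ internal nodes. Since $T\le d$,
$$\mathbb E[\Lambda^T;\text{ overflow}]\le\Lambda^d\cdot2^{b+u+1}\Lambda^{d-q}\le2^{b+1}.\tag{4}$$

*To bound the triggers.* Fix a state, a regular child $i$, and a character with support $S$ of size $s$. Average $g_{vi}/w_i$ over the coordinates outside $S$, conditionally on $h_H=z_H$. The result is a probability density $G$ on $\mathcal X^S$ with $G\le\Lambda^q$. Thus
$$\|G\|_{q/(q-1)}\le\|G\|_\infty^{1/q}\le\Lambda.$$
Lemma 1 gives $\|c_{i,\chi}\|_2\le\Lambda^{1-8s}$. By Markov's inequality, at most a fraction $\Lambda^{2-8s}$ of the values $\alpha$ are triggers.

Give each trigger the weight $(\Lambda/|\mathcal A|)^{|\chi|}$. In any state, the total weight of the triggers is at most
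$$2\sum_{s\ge1}D^s\Lambda^s\Lambda^{2-8s}\le4\Lambda^{-4}\le\Lambda^{-2}.\tag{5}$$

*To bound the sampling reads.* Let $T'$ count the reads in one test of Step 3. By (3), both $\mathbb E[\Lambda^{T'};\text{ accept}]$ and $\mathbb E[\Lambda^{T'};\text{ reject}]$ are at most $\frac12+\eta$.

Let $T''$ count all sampling reads at one node. Summing over the number of rejections gives, conditionally on $a$ and the past,
$$\mathbb E[\Lambda^{T''};\ i\text{ is returned without overflow}]\le\rho\pi_i,\qquad\rho=\frac{1+2\eta}{1-2\eta}.\tag{6}$$

*To combine the bounds.* The *record* of a conversation lists its bits and the triggers used in Step 1, in order. Since $z$ is fixed, each prefix of a record determines the state. Call a record *admissible* if each listed triple is a trigger in the state preceding it. This is a property of the record alone.

Give a server bit weight $1$ and a client bit $i$ weight $\rho\pi_i$. The weight of a record is the product of the weights of its bits and triggers.

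A record with final set $H$ specifies $a_H$, and the uniform backbone agrees with it with probability $|\mathcal A|^{-|H|}$. For each agreeing backbone, bound the probability of every server bit by $1$ and apply (6) at every client node. This is valid however the server uses the other conversations. It follows that $\mathbb E[\Lambda^T;\text{ no overflow}]$ is at most the total weight of admissible records.

Sum these weights from the leaves upward. A server node contributes a factor of at most $2$. At a client node, (5) bounds the total weight of all trigger sequences by $(1-\Lambda^{-2})^{-1}$, and the following bit contributes at most $\rho$. Hence
$$\mathbb E[\Lambda^T;\text{ no overflow}]\le2^b\Big(\frac{\rho}{1-\Lambda^{-2}}\Big)^u\le2^be^{10u/\Lambda^2}\le2^{b+1},$$
using $u\le\Lambda$ and $\Lambda\ge16$. Adding (4) proves the theorem. ∎

**Corollary 1.** Under the same assumptions, for every $\delta\in(0,1)$ there is a pruning protocol within total variation distance $\delta$ of the original that always satisfies
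$$T_n\le\frac{8\,(b_n+2+\log_2(N/\delta))}{\log_2(1/\sigma)}.$$

*Proof.* Stop the simulation before any limit is exceeded. Apply Markov's inequality and a union bound. ∎

If $\sigma\le2^{-p/4}$, the resulting downloads are $O(b_n+\log(N/\delta))$ bits. Every lower bound for adaptive pruning therefore transfers to general protocols in this setting, with no loss in the number of clients.

## VI. Scalability Analysis

### A. Scaling to All Low-Discrepancy Segments

For segments with short inputs, a client may upload several entire inputs, and Assumption 2 can fail. We now allow this for a single conversation.

**Theorem 2.** Let $h$ be $(\sigma,2)$-incompressible, not necessarily balanced, with
$$B:=\sigma^{-1/640}\ge\max\{400,D\}.$$
Consider a randomized protocol between Alice, holding $a$, and Bob, holding $x$, with at most $b$ bits in total. There is a randomized decision tree that, for every $z\in\Sigma^d$, samples exactly the transcript on a uniform pair with $h(a,x)=z$. Its number of reads satisfies
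$$\mathbb E\,B^T\le2^{3b+1}.$$

**Remark 4.** For $m=1$, let $\operatorname{disc}(h)$ be the largest value of $|\mathbb E[h\mathbf 1_Q]|$ over rectangles $Q$. Expanding the trace gives
$$\|K\|_{2\to2}^4\le\operatorname{tr}\big((K^*K)^2\big)\le4\operatorname{disc}(h).$$
So sufficiently small inverse-polynomial discrepancy meets the hypothesis. Truncation gives error $\delta$ at depth $O((b+1+\log(1/\delta))/\log(1/\sigma))$, for every $\delta\in(0,1)$.

*Proof of Theorem 2.* Fix the protocol's coins. Insert dummy bits so that the players alternate for exactly $r=2b$ turns. Put $\kappa=B^{64}=\sigma^{-1/10}$.

*Cells.* A *cell* $C=(A,X,F)$ consists of a nonempty rectangle $A\times X$ and a set $F\subseteq[d]$ of free segments. For each $j\notin F$, the value $h(a_j,x_j)$ must be constant on the rectangle. Write $\Pr_C$ for the uniform measure on it.

For $S\subseteq F$, let $\mu_S$ and $\nu_S$ be the densities of $a_S$ and $x_S$ under $\Pr_C$, relative to the uniform measures. The side $A$ is *$\lambda$-spread* if $\|\mu_S\|_\infty\le\lambda^{|S|}$ for all $S\subseteq F$. It is *weakly $\lambda$-spread* if this holds for $\|\mu_S\|_2$. The definitions for $X$ are the same.

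A cell is *ready* for Alice if $A$ is weakly $\kappa^4$-spread and $X$ is $\kappa$-spread. Readiness for Bob is symmetric. The initial cell, with all segments free, is ready for both. In a ready cell, (1) and Lemma 1 give
$$\Big|\Gamma^{|F|}\Pr\nolimits_C[h_F=z_F]-1\Big|\le\sum_{s\ge1}(D\sigma\kappa^8)^s\le\tfrac12.\tag{7}$$

*Splits.* We refine cells in two ways, each of which may be applied to either side.

A *bit split* divides one side into at most two parts. A part of relative size $p'$ has weight $1/p'$.

A *$\lambda$-restoration* of $A$ partitions it greedily. Let $A'$ be the set still remaining. Choose a largest $J\subseteq F$ for which some value $\alpha$ of $a_J$ has density at least $\lambda^{|J|}$ in $A'$. The empty set always qualifies. Remove $\{a\in A':a_J=\alpha\}$ as the next part. By maximality, this part is $\lambda$-spread on $F\setminus J$.

For that part, divide $X$ according to $h_J(\alpha,x_J)$ and remove $J$ from $F$. The resulting cell has weight $1/(p'p'')$, where $p'=|A'|/|A|$ and $p''$ is the relative size of its part of $X$.

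*To bound the number of fixed segments.* Apply a finite adaptive sequence of splits to a cell $C$, and follow a uniform pair from $C$. Let $s$ be the number of splits and $W$ the product of their weights. Let $H_A,H_X$ be the sets fixed by restorations of the two sides, and put $t=|H_A|+|H_X|$.

For a bit split, the expected square root of the weight is at most $\sqrt2$. For a restoration, $\sum\sqrt{p''}\le\Gamma^{|J|}$ within each part. The successive remaining fractions satisfy
$$\sum_i\frac{p'_i-p'_{i+1}}{\sqrt{p'_i}}\le\int_0^1\frac{d\tau}{\sqrt\tau}=2.$$
Consequently $Z=W^{1/2}\Gamma^{-t}2^{-s}$ has $\mathbb EZ\le1$.

Suppose all restorations of the two sides use thresholds at least $\lambda_A$ and $\lambda_X$. The final cell has relative size at least
$$W^{-1}(\lambda_A/|\mathcal A|)^{|H_A|}(\lambda_X/|\mathcal X|)^{|H_X|}.$$
Both $a_{H_A}$ and $x_{H_X}$ are constant on it. In terms of the densities of $C$, this gives
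$$\lambda_A^{|H_A|}\lambda_X^{|H_X|}\le W\mu_{H_A}(a)\,\nu_{H_X}(x).\tag{8}$$

We will use the following consequence twice. Suppose $\kappa^t\le WY$ and $s\le2t+s_0$ for random variables $Y,s_0$. Then
$$B^{8t}\le Z^{1/4}(4\Gamma)^{t/4}2^{s_0/4}Y^{1/8}.$$
Since $(4\Gamma)^{1/4}\le B^4$, Hölder's inequality gives
$$\mathbb EB^{4t}\le(\mathbb E2^{s_0})^{1/4}(\mathbb EY)^{1/8}.\tag{9}$$

*Good inputs.* Suppose $A$ is $\kappa^{10}$-spread and $X$ is $\kappa^2$-spread. For $\chi\ne1$ with support $U\subseteq F$, and for $S\subseteq F\setminus U$, define
$$f_{\chi,S}(a,\xi)=\mathbb E_{x_U}\big[\nu_{S\cup U}(\xi,x_U)\chi(h(a,x))\big].$$
Call $a\in A$ *good* if $\|f_{\chi,S}(a,\cdot)\|_2\le\kappa^{3|S|-2|U|}$ for all $\chi$ and $S$. Lemma 1 gives
$$\mathbb E_{a\in A}\|f_{\chi,S}(a,\cdot)\|_2^2\le\kappa^{10|U|}\sigma^{2|U|}\kappa^{4|S|+4|U|}=\kappa^{4|S|-6|U|}.$$
Each condition fails with probability at most $\kappa^{-2|S|-2|U|}$. The fraction of inputs that are not good is thus at most $4D\kappa^{-2}\le1/\kappa$.

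A good input has two useful properties. First, by (1),
$$\Gamma^{|F|}\Pr\nolimits_{x\in X}[h_F(a,x)=z_F]=1+\sum_{\chi\ne1}f_{\chi,\emptyset}(a)\chi(z),\qquad|f_{\chi,\emptyset}(a)|\le\kappa^{-2|\chi|}.\tag{10}$$

Second, conditioning $X$ on $h_J(a,x)=\beta$, for any $J\subseteq F$ and any $\beta$, leaves it weakly $\kappa^4$-spread on $F\setminus J$. Indeed, its density on a nonempty set $S$ becomes
$$\frac{\nu_S+\sum_\chi\chi(\beta)f_{\chi,S}(a,\cdot)}{1+\sum_\chi\chi(\beta)f_{\chi,\emptyset}(a)},$$
where the sums run over nontrivial characters supported in $J$. Its norm is at most $3\kappa^{3|S|}\le\kappa^{4|S|}$.

*One turn.* Let $C$ be ready for Alice. We first *clean* it in stages.

1. While $A$ is not $\kappa^{10}$-spread or $X$ is not $\kappa^2$-spread, restore an offending side at that threshold.
2. Split $A$ into good inputs and the rest. Stop on the good part, and begin a new stage on the rest.

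A restoration with $J=\emptyset$ makes its own side spread and leaves the other unchanged. Two such restorations in a row therefore end the loop. Cleaning is finite, because each new stage starts with a smaller set $A$. With $k$ stages it uses $s\le2t+3k$ splits, and
$$\mathbb E8^k\le\sum_{j\ge1}8^j\kappa^{1-j}\le16.$$

Using the densities of $C$, put $Y=\sum_{S\subseteq F}\kappa^{-9|S|}\mu_S(a)$. Readiness gives $\mathbb EY\le(1+1/\kappa)^d\le2$. It also turns (8) into $\kappa^t\le WY$. By (9), the number of segments fixed during cleaning satisfies
$$\mathbb EB^{4t}\le4.\tag{11}$$

After cleaning, split $A$ by Alice's protocol bit and apply a $\kappa$-restoration to $A$. By the second property of good inputs, every resulting cell is ready for Bob. His turns are symmetric, because an operator and its adjoint have the same $L^2$ norm.

*To sample a turn exactly.* Suppose the current ready cell $C=(A,X,F)$ is consistent with $z$. Propose a cleaned cell $C'$ and an input $a$ on its Alice side with probability
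$$\frac{\Gamma^{t(C')}\Pr\nolimits_C[C',a]}{M},\qquad M=\mathbb E\,\Gamma^t\in[1,4].$$
Read the $t(C')$ newly fixed segments, and reject if they disagree with $C'$. Otherwise accept with half the value in (10), using Lemma 2. Repeat until acceptance.

A trial accepts $(C',a)$ with probability
$$\frac{\Gamma^{|F|}\Pr\nolimits_C[C',\,a,\,h=z]}{2M}.$$
The accepted pair therefore has exactly its conditional law given $C$ and $h=z$. It determines Alice's bit and her part in the final restoration. Reading that part's set $J$ determines the next cell, after which we discard $a$. By induction, the sequence of cells, and hence the transcript, has the required law.

By (7), a trial succeeds with probability $\theta\ge1/16$. By (10) and (11), its number of reads $T'$ satisfies
$$\mathbb EB^{3T'}\le4\Big(1+\sum_{s\ge1}(DB^3\kappa^{-2})^s\Big)\le8.$$
Thus $\mathbb E[B^{2T'};T'\ge1]\le8/B$. The reads $T''$ in all trials of one turn satisfy
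$$\mathbb EB^{2T''}\le\frac{\theta+8/B}{\theta-8/B}\le2.\tag{12}$$

*To bound all reads.* Now let $t$ and $k$ count fixed segments and cleaning stages over the entire protocol. For a uniform pair from the initial cell, (8) gives $\kappa^t\le W$. Also $s\le2t+3k+2r$ and $\mathbb E8^k\le16^r$. By (9),
$$\mathbb EB^{4t}\le(16^r4^r)^{1/4}=2^{3b}.$$

Apply (7) to the initial and final cells. Conditioning on $h=z$ multiplies the probability of a final cell by at most $3\Gamma^t$. In the simulation, therefore, $\mathbb EB^{2t}\le3\cdot2^{3b}$.

Every read belongs to a trial or concerns one of these $t$ segments. By (12) and Cauchy–Schwarz,
$$\mathbb EB^T\le(3\cdot2^{3b}\cdot2^{2b})^{1/2}\le2^{3b+1}.\qquad∎$$

Exactness lets us return to many clients when the goal is to estimate a loss or a gradient coordinate.

**Corollary 2.** Let $h$ be balanced and satisfy the hypothesis of Theorem 2. Let the label set be finite, and let $\phi(z,y)$ be any real statistic. Suppose that, for every law $\mathcal D$, a protocol with $N$ i.i.d. clients estimates $\mathbb E_{\mathcal D}\phi$ within $\epsilon>0$ with probability at least $2/3$. Suppose each client exchanges at most $b$ bits in total. Then a pruning protocol achieves accuracy $2\epsilon$ with the same probability, using $432N^2$ clients and at most
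$$k=\left\lceil\frac{3b+4+\log_2(6N)}{\log_2B}\right\rceil$$
segments per client.

*Proof.* Let $\Psi$ be the convex hull of the $\{0,1\}$-valued trees that see $y$ and make at most $k$ reads, together with their negatives. For a difference of laws $\omega=\mathcal D_0-\mathcal D_1$, put $\Delta(\omega)=\max_{\psi\in\Psi}\omega(\psi)$.

If $\omega(\phi)>2\epsilon$, the protocol distinguishes the two laws with advantage at least $1/3$. Changing one client at a time gives a step with advantage at least $1/(3N)$. Alice can simulate the server and all other clients, then announce the decision. This is a two-party protocol with $b+1$ bits. Theorem 2 and truncation give $\Delta(\omega)\ge1/(6N)$.

Applying this to smaller multiples of $\omega$ shows that every difference of laws satisfies
$$\omega(\phi)\le2\epsilon+12\epsilon N\Delta(\omega).$$
By the minimax theorem, some $\psi\in\Psi$ satisfies $\omega(\phi-12\epsilon N\psi)\le2\epsilon$ for all $\omega$. Hence $\phi-12\epsilon N\psi$ is uniformly within $\epsilon$ of a known constant.

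Each client supplies an unbiased estimate of $\mathbb E_{\mathcal D}\psi$ in $[-1,1]$ by running one random tree. By Chebyshev's inequality, $432N^2$ clients estimate it within $1/(12N)$ with probability at least $2/3$. ∎

### B. Scaling to Heterogeneous Clients

Let $m=1$, let $y\in\{\pm1\}$, and draw the latent data i.i.d. from an unknown law. Fix $1\le\ell\le d$ and consider the interactions
$$\theta_S=\mathbb E\Big[y\prod_{j\in S}z_j\Big],\qquad|S|=\ell.$$
For uniform activations, these are the coefficients of the best least-squares predictor built from products of $\ell$ activations. Define the pruning rate $R_n=b_n/(dp)$ and the *covering number of order $\ell$*,
$$N_\ell=\sum_nR_n^\ell.$$

**Corollary 3.** Let Assumptions 1 and 2 hold, with $\sigma\le2^{-p/4}$ and $\ell/d\le R_n\le1$. Every protocol satisfies
$$\sup_{\mathcal D}\max_{|S|=\ell}\mathbb E(\hat\theta_S-\theta_S)^2\ge\frac1{64(1+34^\ell N_\ell)}.$$
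If non-private uploads of $d+1$ bits are allowed, random pruning achieves error at most $6^\ell/N_\ell$.

*Proof.* Replace the protocol by Ex-Prune. Put $k_n=\lceil33R_nd\rceil$, so that $\ell\le k_n\le34R_nd$. Theorem 1 gives $\Pr[T_n\ge k_n+t]\le16^{-t}$. Since $(k_n+t)^\ell\le k_n^\ell e^t$, we have $\mathbb ET_n^\ell\le2k_n^\ell$.

Let $\mathcal D_0$ be uniform, and put $V=34^\ell N_\ell$. A set of $T_n$ segments contains at most a fraction $(T_n/d)^\ell$ of the sets $S$. Under $\mathcal D_0$, some $S$ is therefore read completely on at most $2V$ clients in expectation.

Let $\mathcal D_1$ have density $1+\epsilon y\prod_{j\in S}z_j$, where $\epsilon^2=1/(4+4V)$. Under both laws, the labels and all fresh reads are fair signs, except for a read that completes $S$. That read has mean $\pm\epsilon$ under $\mathcal D_1$. The chain rule bounds the divergence between the two executions by
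$$2V\cdot\big(-\tfrac12\ln(1-\epsilon^2)\big)\le\tfrac13.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Under one of the laws, the error in $\theta_S$ is thus at least $\epsilon/2$ with probability at least $1/4$. This gives the lower bound.

For the upper bound, send client $n$ a publicly random set of $\lfloor R_nd\rfloor$ segments. It covers $S$ with probability $P_n\ge(R_n/6)^\ell$. Sum $y_n\prod_{j\in S}z_{n,j}$ over the covering clients and divide by $\sum_nP_n$. This estimator is unbiased and has variance at most $1/\sum_nP_n$. ∎

**Remark 5. Impact of the covering number.** For $\ell=1$, $N_1$ is the average number of clients that can cover a segment, which bounds the $N^*$ of [1] from above. In this setting, coverage limits every protocol. For higher-order interactions, the relevant quantity is the coverage of sets of segments, and the value of a heavily pruned client decays geometrically with the order.

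## VII. Conclusion

For random incompressible backbones with separate segment inputs, adaptive pruning exactly reproduces every protocol with short or locally private uploads, at a per-client cost governed by the download. For one conversation, exact simulation extends to all gadgets of sufficiently small inverse-polynomial discrepancy.

We have not proved an exact multi-client simulation under this weaker hypothesis: Corollary 2 covers estimation only, with a quadratic loss in clients. Our results also do not cover general Transformer segments, which share their inputs and may be compressible.

## References

[1] Y. Li et al., "Unity is power: Semi-asynchronous collaborative training of large-scale models with structured pruning in resource-limited clients," arXiv:2410.08457.

[2] E. Diao, J. Ding and V. Tarokh, "HeteroFL: Computation and communication efficient federated learning for heterogeneous clients," ICLR, 2021.

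[3] S. Alam, L. Liu, M. Yan and M. Zhang, "FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction," NeurIPS, 2022.

[4] H. Zhou, T. Lan, G. Venkataramani and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," NeurIPS, 2023.

[5] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484.

[6] S. Ben-David and E. Dichterman, "Learning with restricted focus of attention," J. Comput. Syst. Sci., 1998.

[7] J. Steinhardt, G. Valiant and S. Wager, "Memory, communication, and statistical queries," COLT, 2016.

[8] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," STOC, 2020.

[9] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

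[10] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," FOCS, 2017.

[11] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir and T. Pitassi, "Query-to-communication lifting using low-discrepancy gadgets," SIAM J. Comput., 2021.

[12] Y. Manor and O. Meir, "Lifting with inner functions of polynomial discrepancy," RANDOM, 2022.

[13] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," SIAM J. Comput., 2016.

[14] A. Chattopadhyay, M. Koucký, B. Loff and S. Mukhopadhyay, "Simulation beats richness: New data-structure lower bounds," STOC, 2018.

[15] M. Keane and G. O'Brien, "A Bernoulli factory," ACM Trans. Model. Comput. Simul., 1994.

[16] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," STOC, 2017.
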